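# On the lifetime of controller confidentiality under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who knows the model of a linear Gaussian control loop and reads its sensors eventually learns the controller's state if and only if the controller has no pole outside the unit circle (Umsonst and Sandberg). We determine how long a noise-free linear time-invariant controller can postpone this. The plant is assumed to be left invertible, to have no zeros on the unit circle, and to be stabilized by a stable nominal controller. The attacker's error is measured at the controller's output. Among stable controllers of order at most $n$, gain at most $G$ and performance loss at most $\gamma\le1$, the largest mean square error after $k$ measurements is of order
$$\min\Big\{\gamma,\ \frac{n^2}{k},\ \frac nk\log\Big(G+\frac{\gamma k}{n}\Big)\Big\}.$$
If unstable controllers are allowed but the attacker may wait $d$ steps, $1\le d\le k$, the largest error is of order $\min\{\gamma,n/d\}$. Upper and lower bounds match up to constants that depend only on the nominal loop, provided that $n$, $G$ and $k/\log(2/\gamma)$ exceed such constants.

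## 1 Introduction

Many stealthy sensor attacks require the internal state of the controller. Umsonst and Sandberg (2021) asked whether this state can be recovered from the sensor signals alone. They proved that the error of the optimal estimate tends to zero exactly when the controller's system matrix has spectral radius at most one. For a stable controller and a nonsingular initial covariance, the convergence is exponential. As defences, they considered injecting secret noise into the controller and making the controller unstable.

This criterion concerns one fixed controller and an infinite horizon. An operator, however, chooses the controller and may need protection only for a finite time. In one of the simulations of Umsonst and Sandberg, a single controller pole on the unit circle already slows the attacker considerably. This suggests asking how much time can be bought with $n$ poles when the control performance must be preserved.

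The other half of the criterion assumes that the attacker needs its estimate immediately. An attacker who only wants to follow the operator's actions can wait. We therefore also ask how much protection an unstable controller gives against a delayed estimate.

### 1.1 Contributions

We answer both questions up to constant factors, for noise-free linear time-invariant controllers and under Assumptions 1–3 below.

Firstly, we bound the attacker's error uniformly over all stable controllers with given order, gain and performance loss. For a delayed attacker we give a bound that also covers unstable controllers (Theorem 1).

Secondly, we construct stable controllers that attain the first bound for every admissible plant (Theorem 2). Hence the exponential convergence for each stable controller cannot be made uniform, and without a gain limit the uniform rate is $\min\{\gamma,n^2/k\}$. A stable controller with about $\sqrt{\gamma k}$ states protects its state for $k$ steps as well as noise injection does, up to a constant factor. With a fixed gain limit, about $\gamma k$ states are necessary and sufficient (Corollary 1).

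Thirdly, we construct unstable controllers that attain the bound for the delayed attacker (Theorem 3).

### 1.2 Related work

The closest work is Umsonst and Sandberg (2021), whose model we use. Chong (2022) studies when the controller's state can be estimated in nonlinear loops. These works analyse a given controller, whereas we optimize over controllers. We are not aware of earlier bounds on confidentiality in terms of controller order, gain or attacker delay.

The attacker solves a prediction problem with a finite past. For a fixed moving average with zeros on the unit circle, the excess prediction error is known to be of order $1/k$; see Burnol (2002) and the survey by Babayan and Ginovyan (2022). Such asymptotic results do not apply when the controller is chosen as a function of the horizon.

Several of our tools are borrowed. The $n^2/t$ estimate in Lemma 2 uses products of the polynomials of Halász (1983), as in the inequalities for exponential sums of Kós (2008) and Denisov; see Erdélyi (2017). Lemma 1(iii) is a stochastic version of the bound for shift-invariant spaces of Borwein and Erdélyi (2006). Combining Jensen's inequality with a logarithmic potential, as in Lemma 5, goes back to Szegő and Widom (1969). The all-pass sensitivity in Theorem 3 is familiar from feedback communication (Elia, 2004). Our contributions are the dependence on gain and performance loss, the passage to the controller's state through a possibly nonminimum-phase plant, and the matching controllers.

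### 1.3 Notation

The Euclidean or Frobenius norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the spectral radius is $\rho(\cdot)$. Integrals are taken over the unit circle with normalized arc length. We write $\|H\|_2^2=\int|H|^2$ and $\|H\|_\infty=\max_{|z|=1}\|H(z)\|$. The variable $z$ acts as the forward shift. A rational matrix is *stable* if it is proper and its poles lie in the open unit disc.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on the plant, the noise covariances and the nominal controller. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Problem formulation

This section introduces the loop, the attacker and the two quantities to be determined.

### 2.1 Plant and controller model

The plant and the controller are
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
$$x_c(k+1)=A_cx_c(k)+B_cy(k),\qquad u(k)=C_cx_c(k)+D_cy(k).$$
The dimensions of $x,u,y,x_c$ are $n_x,n_u,n_y,n_c$. The noises are independent zero-mean white Gaussian processes with covariances $\Sigma_w\ge0$ and $\Sigma_v>0$. The transfer matrix of the controller is $K(z)$.

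**Assumption 1.** The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and every mode of $(A,\Sigma_w^{1/2})$ on the unit circle is controllable. Controllers are minimal and stabilize the plant, and the loop is in its stationary regime.

These are the standing assumptions of Umsonst and Sandberg (2021). We add the following.

**Assumption 2.** A stable, stabilizing nominal controller $K_0$, with feedthrough $D_0$, is given. Moreover,
$$\begin{bmatrix}zI-A&-B\\ C&0\end{bmatrix}\quad\text{has full column rank whenever }|z|=1.$$

The plant may be unstable and may have zeros outside the unit circle. Let $x^0,u^0,y^0$ be the stationary signals of the nominal loop, driven by the same noises. The *performance loss* of $K$ is
$$J(K)=\mathbb E|x(k)-x^0(k)|^2+\mathbb E|u(k)-u^0(k)|^2 .$$

Let $\mathcal K(n,\gamma)$ be the set of controllers with $n_c\le n$ and $J(K)\le\gamma$. For $G<\infty$, let $\mathcal K_s(n,\gamma,G)$ be the subset with $\rho(A_c)<1$ and $\|K\|_\infty\le G$. Let $\mathcal K_s(n,\gamma,\infty)$ be the subset with $\rho(A_c)\le1$.

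### 2.2 Attack model and goals

The attacker knows the plant, the controller and the noise covariances. It reads the measurements from time $0$ on and sees nothing else. With $Y_t=(y(0),\dots,y(t-1))$, its error at time $k$ with delay $d\ge0$ is
$$\mathcal E(k,d)=\mathbb E\,\big|C_c\big(x_c(k)-\mathbb E[x_c(k)\mid Y_{k+d}]\big)\big|^2 .$$
Thus $\mathcal E(k,0)=\operatorname{tr}(C_c\Sigma_c(k)C_c^T)$, where $\Sigma_c(k)$ is the error covariance studied by Umsonst and Sandberg. The weight $C_c$ makes the error independent of the realization. Without it, the operator could inflate the error by rescaling $x_c$.

For $d\ge1$, $\mathcal E(k,d)$ is also the error in estimating $u(k)$. By stationarity, $\mathcal E(k,d)$ is nonincreasing in both arguments.

**Problem 1.** Determine the supremum of $\mathcal E(k,0)$ over $\mathcal K_s(n,\gamma,G)$, and the supremum of $\mathcal E(k,d)$ over $\mathcal K(n,\gamma)$ for $1\le d\le k$.

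**Assumption 3.** We have $0<\gamma\le1$, $n\ge n_0$, $G_0\le G\le\infty$ and $k\ge k_0\log(2/\gamma)$. Here $n_0$, $k_0$ and $G_0\ge8$ are sufficiently large constants that depend only on the nominal loop.

The condition on $k$ lets the transients of the nominal loop die out. The first supremum will turn out to be of order
$$\varphi=\min\Big\{\gamma,\ \frac{n^2}{k},\ \frac nk\log\Big(G+\frac{\gamma k}{n}\Big)\Big\}.\tag{1}$$
Note that $\varphi\ge\gamma/k$.

## 3 Estimating the controller's state

In this section we bound what any controller can achieve. We rewrite the attack as a linear regression, bound the information carried by each new measurement, and then pass to the controller's state.

### 3.1 The attacker's regression problem

By Assumption 1, the filter Riccati equation of the plant has a stabilizing solution $P$. Put $V=CPC^T+\Sigma_v$, $L=APC^TV^{-1}$ and $A_L=A-LC$. Let $\tilde x$ be the stationary solution of $\tilde x(k+1)=A_L\tilde x(k)+w(k)-Lv(k)$.

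The normalized innovation $e=V^{-1/2}(C\tilde x+v)$ is standard white Gaussian noise, and it is the same process for every controller. With $\hat x=x-\tilde x$,
$$\hat x(k+1)=A_L\hat x(k)+Bu(k)+Ly(k),\qquad y(k)=C\hat x(k)+V^{1/2}e(k).\tag{2}$$
The pair $(\hat x,x_c)$ obeys the stable closed-loop recursion driven by $e$. Its value at time $k$ is therefore a function of $e(j)$, $j<k$. In transfer form, (2) reads
$$My=Nu+e,\tag{3}$$
where
$$M=V^{-1/2}\big(I-C(zI-A_L)^{-1}L\big),\qquad N=V^{-1/2}C(zI-A_L)^{-1}B .$$

By Assumption 2, $N$ has full column rank on the unit circle, with left inverse $N^+=(N^*N)^{-1}N^*$. Fix $\mu\in(0,1)$ such that $\|A_L^j\|\lesssim\mu^j$ and the $j$th Fourier coefficients of $K_0$, $N^+$ and $N^+M$ are $\lesssim\mu^{|j|}$ in norm. Since $k\mu^k\lesssim\mu^{k/2}$, Assumption 3 gives
$$\mu^k\le\eta\,\gamma/k\le\eta\,\varphi,\tag{4}$$
where $\eta\in(0,1]$ can be made as small as we wish by enlarging $k_0$. Also, $J(K)\le1$ implies that $u$, $y$ and $\hat x$ have second moments $\lesssim1$.

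Define
$$\theta=\begin{bmatrix}\hat x(0)\\x_c(0)\end{bmatrix},\qquad F=\begin{bmatrix}A_L&BC_c\\0&A_c\end{bmatrix},\qquad\Gamma=V^{-1/2}\begin{bmatrix}C&0\end{bmatrix}.$$
The dimension of $\theta$ is at most $\bar n=n_x+n$, and $\bar n\asymp n$. Suppose the attacker runs the causal filter $M-NK$ on $y(0),y(1),\dots$ from a zero initial state. By (2) and the controller equations, the output is
$$o(j)=\Gamma F^j\theta+e(j),\qquad j\ge0,\tag{5}$$
and $\theta$ is independent of $e(0),e(1),\dots$. The vector $O_t=(o(0),\dots,o(t-1))$ is an invertible linear function of $Y_t$. Its covariance $\Omega_t$ satisfies
$$\Omega_t-I\ge0,\qquad\operatorname{rank}(\Omega_t-I)\le\bar n.\tag{6}$$

We track the attacker's progress with
$$\Lambda_t=\operatorname{Cov}(o(t)\mid Y_t)=V^{-1/2}\operatorname{Cov}(y(t)\mid Y_t)V^{-1/2},\qquad h_t=\log\det\Lambda_t,$$
$$\beta(p,q)=\mathbb E\,\big|e(0)-\mathbb E[e(0)\mid y(-p),\dots,y(q)]\big|^2 .$$
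We have $\Lambda_t\ge I$. By stationarity, $h_t$ is nonincreasing. The function $\beta$ is nonincreasing in both arguments.

**Lemma 1.** *Every controller in $\mathcal K(n,\gamma)$ satisfies, for all nonnegative integers $t,k,d,p$,*

- *(i) $\beta(t,0)\le h_t$;*
- *(ii) $\mathcal E(k,0)\le \exp(d\,h_k)\,\mathcal E(k,d)$;*
- *(iii) $\beta(p,p)\le\bar n/(p+1)$.*

**Proof.** (i) The vector $e(t)$ is independent of $Y_t$, and its cross-covariance with $o(t)-\mathbb E[o(t)\mid Y_t]$ is $I$. Hence $\beta(t,0)=\operatorname{tr}(I-\Lambda_t^{-1})\le\log\det\Lambda_t$.

(ii) Let $\Theta_t=\operatorname{Cov}(\theta\mid Y_t)$ and $\Xi=\Gamma F^t\Theta_t^{1/2}$. By (5), $\Lambda_t=I+\Xi\Xi^T$ and
$$\Theta_{t+1}=\Theta_t^{1/2}(I+\Xi^T\Xi)^{-1}\Theta_t^{1/2}\ge\Theta_t/\det\Lambda_t .$$
Thus $\Theta_{k+d}\ge \exp(-dh_k)\Theta_k$. The claim follows because $C_cx_c(k)$ is a linear function of $\theta$ plus a function of $Y_k$.

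(iii) The conditional covariance of $(e(0),\dots,e(p))$ given $O_{p+1}$ is $I-\Omega_{p+1}^{-1}$. By (6), its trace is at most $\bar n$. This trace equals $\sum_{j=0}^p\beta(j,p-j)$, and each term is at least $\beta(p,p)$. ∎

### 3.2 Uniform convergence for stable controllers

We use the following published fact. For every integer $p\ge1$ there is a complex polynomial $\pi_p$ of degree at most $p$ with
$$\pi_p(0)=1,\qquad\pi_p(1)=0,\qquad\max_{|z|\le1}|\pi_p(z)|\le \exp(2/p).\tag{7}$$
This is due to Halász (1983). The least possible maximum is $\sec^{p+1}\frac{\pi}{2(p+1)}$ (Lachance, Saff and Varga, 1979).

**Lemma 2.** *Every controller in $\mathcal K_s(n,\gamma,G)$ satisfies, for $t\ge1$,*
$$h_t\lesssim\min\Big\{\frac{n^2}{t},\ \frac nt\log\Big(G+\frac{\gamma t}{n}\Big)\Big\}.$$

**Proof.** For $t<\bar n$, the first bound follows from $h_t\le h_0\lesssim1$. For $t\ge\bar n$, put $p=\lfloor t/\bar n\rfloor\ge t/(2\bar n)$. The eigenvalues $\lambda_i$ of $F$, listed with multiplicity, lie in the closed unit disc. Define
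$$R(z)=z^t\prod_i\pi_p(\lambda_i/z)=\sum_{j=0}^tR_jz^j .$$
Each $z^p\pi_p(\lambda_i/z)$ is a monic polynomial that vanishes at $\lambda_i$. So $R$ is monic of degree $t$, and $R(F)=0$ by the Cayley–Hamilton theorem. By (7), $\sum_j|R_j|^2\le \exp(4\bar n/p)$. These properties survive when the $R_j$ are replaced by their real parts.

By (5), $\sum_jR_jo(j)=\sum_jR_je(j)$. The left side is the error of a predictor of $o(t)$ from $Y_t$. Hence $\Lambda_t\le \exp(4\bar n/p)I$ and $h_t\le8n_y\bar n^2/t$.

For the second bound, let $G<\infty$. Then $O_t=\mathcal TY_t$ for a block Toeplitz matrix with $\|\mathcal T\|\le\|M-NK\|_\infty\lesssim G$. The nominal record $Y_t^0$ satisfies $\|\operatorname{Cov}Y_t^0\|\lesssim1$ and $\mathbb E|Y_t-Y_t^0|^2\lesssim\gamma t$. Let $\Pi$ be the orthogonal projector onto the range of $\Omega_t-I$. By (6),
$$\operatorname{tr}(\Omega_t-I)\le\mathbb E|\Pi O_t|^2\le2\mathbb E|\Pi\mathcal TY_t^0|^2+2\mathbb E|\mathcal T(Y_t-Y_t^0)|^2\lesssim G^2(\bar n+\gamma t).$$
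The chain rule for Gaussian determinants, (6) and the concavity of the logarithm now give
$$t\,h_t\le\sum_{j<t}h_j=\log\det\Omega_t\le\bar n\log\Big(1+\frac{\operatorname{tr}(\Omega_t-I)}{\bar n}\Big)\lesssim n\log\Big(G+\frac{\gamma t}{n}\Big).\qquad∎$$

### 3.3 From the innovations to the controller's state

**Lemma 3.** *Every controller in $\mathcal K(n,\gamma)$ satisfies*

- *(i) $\mathcal E(k,0)\lesssim\gamma+\mu^k$;*
- *(ii) $\mathcal E(k,d)\lesssim\beta(p,q)+\mu^s$ for all integers $p,q,s\ge0$ with $k\ge p+s$ and $d\ge q+s+1$.*

**Proof.** (i) The difference $u(k)-u^0(k)$ equals $(D_c-D_0)V^{1/2}e(k)$ plus a function of earlier innovations. Hence $|D_c-D_0|^2\lesssim\gamma$. In the identity
$$C_cx_c-(K_0-D_0)y=(u-u^0)-K_0(y-y^0)-(D_c-D_0)y,$$
each term on the right therefore has mean square $\lesssim\gamma$. The filter $K_0-D_0$ is stable and strictly proper. Its output at time $k$ can be computed from $Y_k$ with mean square error $\lesssim\mu^k$.

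(ii) By (3), $u=N^+My-N^+e$, where both filters are two-sided. Expand $u(k)$ accordingly and estimate each term from $Y_{k+d}$. For $|j|\le s$, the sample $y(k+j)$ is known, and $e(k+j)$ is estimated with mean square error at most $\beta(p,q)$. The terms with $|j|>s$ have total root mean square $\lesssim\mu^s$. Minkowski's inequality gives the claim. ∎

For a nonminimum-phase plant, the inversion in (ii) needs future measurements. Lemma 1(ii) lets us remove them at the cost of a constant factor.

**Theorem 1.** *Let Assumptions 1–3 hold.*

- *(a) Every controller in $\mathcal K_s(n,\gamma,G)$ satisfies $\mathcal E(k,0)\lesssim\varphi$.*
- *(b) For $1\le d\le k$, every controller in $\mathcal K(n,\gamma)$ satisfies $\mathcal E(k,d)\lesssim\min\{\gamma,n/d\}$.*

**Proof.** In both parts, the bound by $\gamma$ follows from Lemma 3(i) and (4).

(a) Let $\psi\ge1/k$ be the minimum of the last two terms in (1). We may assume $\psi<1$, since otherwise $\varphi=\gamma$. Put
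$$p=\lceil k/2\rceil,\qquad s=\big\lceil\log(1/\psi)/\log(1/\mu)\big\rceil .$$
Then $\mu^s\le\psi$. Since $s\le1+\log k/\log(1/\mu)$, we have $p+s\le k$ when $k_0$ is large. Lemma 2 gives $h_k\le h_p\lesssim\psi$. By Lemmas 3(ii) and 1(i),
$$\mathcal E(k,s+1)\lesssim h_p+\mu^s\lesssim\psi .$$
Finally, $(s+1)h_k\lesssim\psi\,(1+\log(1/\psi))\le1$, so Lemma 1(ii) gives $\mathcal E(k,0)\lesssim\psi$.

(b) Apply Lemmas 3(ii) and 1(iii) with $p=q=s=\lfloor(d-1)/2\rfloor$. This gives $\mathcal E(k,d)\lesssim\bar n/(p+1)+\mu^p\lesssim n/d$. ∎

**Remark 1.** The proof of Lemma 3(i) also applies when noise is added to the state update of the nominal controller. Thus noise injection with performance loss $\gamma$ yields an error $\lesssim\gamma$ as well.

**Remark 2.** The rank condition in Assumption 2 cannot simply be dropped. Suppose $Bb=0$ for a unit vector $b$. Add $b\,u_1$ to the nominal input, where $u_1(k+1)=au_1(k)+\epsilon y_1(k)$ and $\epsilon$ is chosen so that $\mathbb Eu_1^2=\gamma$. The plant is unaffected. As $a\uparrow1$ we have $\epsilon\to0$, and the covariance of $u_1(k)$ with $Y_k$ tends to zero. One extra state then gives an error of order $\gamma$ at any prescribed large time $k$.

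## 4 Defence mechanisms

We now show that Theorem 1 cannot be improved for any plant satisfying our assumptions. All three defences multiply the determinant of the sensitivity function, approximately, by a chosen scalar function $W$. The first uses narrow notches, the second narrow peaks, and the third an all-pass function.

### 4.1 Shaping the sensitivity

By (3), $y^0=H_0e$ with $H_0=(M-NK_0)^{-1}$. Both $H_0$ and its inverse are stable, and $H_0(\infty)=V^{1/2}$. Hence $\log|\det H_0|$ is real analytic on the unit circle, with mean $\frac12\log\det V$.

Fix a unit vector $b\in\mathbb R^{n_u}$. The input $u=K_0y+bu_1$ gives $y=y^0+Tu_1$, where $T=H_0Nb$ is stable and does not vanish on the unit circle. Truncating the Fourier series of $T^*/|T|^2$ gives a row vector $X(z)=\sum_{|j|\le\tau}X_jz^j$ with real coefficients such that
$$\Delta=XT-1\quad\text{satisfies}\quad\|\Delta\|_\infty\le10^{-4}.$$
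Fix $m_0\ge2\tau+1$ such that $\log|\det H_0|$ is uniformly within $10^{-3}$ of a trigonometric polynomial of degree less than $m_0$. These choices depend only on the nominal loop. We take $n_0\ge2m_0$.

**Lemma 4.** *Let $m\ge m_0$. Let $W$ be a stable real rational function of degree at most $n/2$ with $W-1=O(z^{-m})$ as $z\to\infty$. Consider either of the following cases.*

- *(a) $\|W\|_\infty\le2$, and $K_1=(1-1/W)X$.*
- *(b) $1/W$ is stable, $\|1/W\|_\infty\le2$, and $K_1=\dfrac{(1-1/W)X}{1+\Delta(1-1/W)}$.*

*Then a minimal realization of $K=K_0+bK_1$ stabilizes the plant, has order at most $n$, and satisfies $J(K)\lesssim\|W-1\|_2^2$. It is stable if $1/W$ is stable. Moreover, $y=He$ with*
$$\det H=W\,\Psi\det H_0,\qquad\int\log|\Psi|=0,\qquad\big\|\log|\Psi|\big\|_\infty\le10^{-3}.\tag{8}$$

**Proof.** Put $\Psi=1/(1-\Delta(W-1))$ in case (a), and $\Psi=1+\Delta(1-1/W)$ in case (b). Since $m>\tau$, the product containing $\Delta$ is in each case stable and strictly proper. Its modulus is at most $3\cdot10^{-4}$ on the unit circle, and hence on $|z|\ge1$. Thus $\Psi$ and $1/\Psi$ are stable, $\Psi(\infty)=1$, and the last two claims in (8) hold. Likewise, $K_1$ is strictly proper, and it is stable if $1/W$ is.

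Substituting $XT=1+\Delta$ gives $(1-K_1T)^{-1}=W\Psi$ in both cases. Therefore
$$Q:=(1-K_1T)^{-1}K_1=\begin{cases}(W-1)X\Psi&\text{in case (a)},\\(W-1)X&\text{in case (b)}\end{cases}$$
is stable. A stable system $T$ in feedback with a minimal realization of $K_1$ is internally stable exactly when $Q$ is stable (Zhou, Doyle and Glover, 1996, Chapter 5). So the parallel connection of $K_0$ and $bK_1$ stabilizes the plant, and so does its minimal realization.

In closed loop $u_1=Qy^0$, so $\mathbb Eu_1^2\lesssim\|W-1\|_2^2$. The differences $x-x^0$ and $u-u^0$ are responses of the stable nominal loop to $u_1$, which gives the bound on $J(K)$. Further, $H=(I+TQ)H_0$ and $\det(I+TQ)=1+QT=W\Psi$.

It remains to bound the order. Let $W_{\rm num}$ be the numerator of $W$, and let $\chi_0$ be the characteristic polynomial of the nominal loop. The entries of the row $K_1$ have the common denominator $z^\tau W_{\rm num}$ in case (a). In case (b), the polynomial $z^\tau\chi_0W_{\rm num}\Psi$ is a common denominator. So $K_1$ has order at most $n/2+\tau+\deg\chi_0$, and $K$ has order at most $n$ when $n_0$ is large. ∎

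### 4.2 A stable controller as defence

Let $\ell\ge1$ and $m\ge m_0$ be integers with $\ell m\le n/2$, and let $0<\delta\le1/(4\ell)$. Define
$$Z(z)=\Big(\frac{z^m-1+\delta}{z^m-1+2\delta}\Big)^{\ell}.$$
Both $Z$ and $1/Z$ are stable. For $|z|=1$, the fraction lies on the circle with diameter $[\frac12,\frac{2-\delta}{2-2\delta}]$. Since $\int Z=Z(\infty)=1$, we obtain
$$2^{-\ell}\le|Z|\le \exp(\ell\delta)<2,\qquad\|Z-1\|_2^2=\|Z\|_2^2-1\le4\ell\delta .$$
Lemma 4 thus yields two stable controllers:

| Controller | $W$ | Case | Gain | Performance loss |
|---|---|---|---|---|
| notch | $Z$ | (a) | $\lesssim2^\ell$ | $\lesssim\ell\delta$ |
| peak | $1/Z$ | (b) | $\lesssim1$ | $\lesssim4^\ell\ell\delta$ |

The poles and zeros of $Z$ have time constants of order $m/\delta$. The next lemma shows that the attacker's uncertainty persists $\ell$ times longer than this.

**Lemma 5.** *For both the notch and the peak controller,*
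$$h_t\ge\frac{\ell\delta}{10^4\,n_y}\qquad\text{whenever}\qquad t\le\frac{\ell m}{400\,n_y\,\delta}.$$

**Proof.** The optimal prediction error of $y(t)$ has the form $\sum_{j=0}^tR_jy(j)$ with $R_t=I$. With $R(z)=\sum_jR_jz^j$, its covariance is $\int RHH^*R^*$. Let $f$ be a positive continuous probability density on the unit circle. Write the integrand as $(RHH^*R^*/f)\,f$ and apply Jensen's inequality to $\log\det$. This gives
$$h_t\ge2\int f\log|\det R|+2\int f\log|\det H|-\log\det V-n_y\int f\log f.\tag{9}$$
We choose $f$ so that it favours the frequencies where $|W|$ is large, while no zero of $\det R$ can lower the first integral by much.

*Choice of $f$.* Write $W=\big((z^m-a)/(z^m-r)\big)^\ell$, so that $\{a,r\}=\{1-\delta,1-2\delta\}$. Put $\alpha=1-a\in\{\delta,2\delta\}$ and $\kappa=\alpha/(200n_y)$. Define
$$g(z)=\frac{\alpha(1-z)}{(1+\alpha-z)^2},\qquad f(z)=1-2\kappa\operatorname{Re}\big(z^mg'(z^m)\big).$$
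With $\omega=(1-z)/\alpha$ we have $1/g=2+\omega+1/\omega$, and $\operatorname{Re}\omega\ge0$ on the closed disc. At $z=a$ we have $\omega=1$, and at $z=r$ we have $\omega\in\{2,\frac12\}$. Hence
$$\operatorname{Re}g\ge0\ \text{ for }|z|\le1,\qquad g(0)\le2\delta,\qquad g(a)-g(r)=\tfrac14-\tfrac29=\tfrac1{36}.\tag{10}$$

Next, $g'(z)=\alpha(1-z-\alpha)/(1+\alpha-z)^3$, so $|g'(z)|\le\alpha/|1+\alpha-z|^2$ on the closed disc. It follows that $\|g'\|_\infty\le1/\alpha$ and $\int|g'|\le1/(2+\alpha)$. Thus $\int f=1$, $\|f-1\|_\infty\le1/(100n_y)$, and
$$\int|f-1|\le\kappa,\qquad n_y\int f\log f\le n_y\int(f-1)^2\le\frac\kappa{100}.\tag{11}$$

*The potential of $f$.* Let $U(\zeta)=\int f(z)\log|z-\zeta|$. If $g=\sum_jg_jz^j$, then
$$f=1-\kappa\sum_{j\ge1}jg_j\,(z^{jm}+z^{-jm}).$$
For $|\zeta|\le1$ we have $\log|z-\zeta|=-\operatorname{Re}\sum_{i\ge1}(\zeta/z)^i/i$ in $L^2$ of the circle. By Parseval's identity,
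$$U(\zeta)=\frac\kappa m\operatorname{Re}\big(g(\zeta^m)-g(0)\big),\qquad|\zeta|\le1.$$
For $|\zeta|>1$ we have $U(\zeta)=\log|\zeta|+U(1/\bar\zeta)$. By (10), $U\ge-2\kappa\delta/m$ in the whole plane.

*The terms of (9).* The polynomial $\det R$ is monic of degree $tn_y$. Therefore
$$\int f\log|\det R|\ge-\frac{2\kappa\delta tn_y}m\ge-\frac{\kappa\ell}{200}.$$
Summing $U$ over the zeros and poles of $W$ gives
$$\int f\log|W|=\kappa\ell\big(g(a)-g(r)\big)=\frac{\kappa\ell}{36}.$$
By (8) and (11), $\int f\log|\Psi|\ge-10^{-3}\kappa$. The function $f-1$ is orthogonal to all trigonometric polynomials of degree less than $m_0$. So the choice of $m_0$ and (11) give
$$\int f\log|\det H_0|\ge\tfrac12\log\det V-10^{-3}\kappa .$$
Inserting these bounds into (9) yields
$$h_t\ge\kappa\Big(\frac\ell{18}-\frac\ell{100}-\frac4{1000}-\frac1{100}\Big)\ge\frac{\kappa\ell}{50}\ge\frac{\ell\delta}{10^4n_y}.\qquad∎$$

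**Theorem 2.** *Let Assumptions 1–3 hold. There is a controller in $\mathcal K_s(n,\gamma,G)$ with $\rho(A_c)<1$ such that*
$$\mathcal E(j,0)\ge c_*\varphi\qquad\text{for all }0\le j\le k,$$
*where $c_*>0$ depends only on the nominal loop.*

**Proof.** We first find an admissible controller with $h_{2k}\gtrsim\varphi$. Let $\ell_*=\lfloor n/(2m_0)\rfloor$, so that $\ell_*\asymp n$. For $1\le\ell\le\ell_*$, take $m=\lfloor n/(2\ell)\rfloor$. Then $m\ge m_0$ and $n/4\le\ell m\le n/2$.

Let $c_1>0$ be a sufficiently small constant. If $\ell\delta\le1/4$ and $\delta\le c_1n/k$, then Lemma 5 applies at $t=2k$ and gives $h_{2k}\gtrsim\ell\delta$. We distinguish two cases.

*Case $G\ge\gamma k/n$.* Use the notch controller with
$$\ell=\min\{\ell_*,\lfloor\log_4G\rfloor\},\qquad\delta=c_1\min\{\gamma/\ell,\ n/k\},$$
where $\ell=\ell_*$ if $G=\infty$. Its gain is $\lesssim\sqrt G$, hence at most $G$ when $G_0$ is large. Since $\ell\delta\le c_1\gamma$, its loss is at most $\gamma$ when $c_1$ is small. Moreover,
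$$\ell\delta\gtrsim\min\Big\{\gamma,\ \frac{n^2}k,\ \frac nk\log G\Big\}\gtrsim\varphi .$$

*Case $G<\gamma k/n$.* Use the peak controller with
$$\ell=\min\{\ell_*,\lfloor\log_8(\gamma k/n)\rfloor\},\qquad\delta=c_1n/k .$$
Its gain is at most $G_0$ when $G_0$ is large. Since $4^\ell\ell\delta\le8^\ell\delta\le c_1\gamma$, its loss is at most $\gamma$. Moreover,
$$\ell\delta\gtrsim\min\Big\{\frac{n^2}k,\ \frac nk\log\frac{\gamma k}n\Big\}\gtrsim\varphi .$$

It remains to pass from $h_{2k}$ to the controller's state. By (2),
$$h_{2k}\le\operatorname{tr}(\Lambda_{2k}-I)\lesssim\operatorname{tr}\operatorname{Cov}\big(\hat x(2k)\mid Y_{2k}\big),$$
$$\hat x(2k)=A_L^k\hat x(k)+\sum_{j=k}^{2k-1}A_L^{2k-1-j}\big(Bu(j)+Ly(j)\big).$$
Given $Y_{2k}$, each $y(j)$ in the sum is known. Each $u(j)$ is estimated with error $\mathcal E(j,2k-j)\le\mathcal E(k,0)$. Minkowski's inequality gives
$$\varphi\lesssim h_{2k}\lesssim\mathcal E(k,0)+\mu^k,$$
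with constants that do not depend on $k_0$. By (4), the term $\mu^k$ is absorbed when $k_0$ is large. The bound for $j\le k$ follows by monotonicity. ∎

Theorems 1(a) and 2 solve the first part of Problem 1. They also give the number of states needed to reach the error level $\gamma$, which by Remark 1 is the most that noise injection can offer.

**Corollary 1.** *Let Assumptions 1–3 hold. The least $n\ge n_0$ for which some controller in $\mathcal K_s(n,\gamma,G)$ has $\mathcal E(k,0)\ge c_*\gamma$ is*
$$\asymp\max\Big\{1,\ \sqrt{\gamma k},\ \frac{\gamma k}{\log G}\Big\}.$$

**Proof.** If $n\ge n_0$ is at least this maximum, then $\varphi=\gamma$ and Theorem 2 applies. Conversely, Theorem 1(a) forces $\varphi\gtrsim\gamma$. Then $n^2\gtrsim\gamma k$, and $\xi=\gamma k/n$ satisfies $\xi\lesssim\log(G+\xi)\le\log G+\log(1+\xi)$. This implies $\xi\lesssim\log G$. ∎

A stable controller can therefore keep this level of confidentiality for a time of order $n^2/\gamma$, but doing so requires a gain that is exponential in $n$.

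### 4.3 An unstable controller against a delayed attacker

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n\ge n_0$, $0<\gamma\le1$ and $d\ge1$. There is a controller in $\mathcal K(n,\gamma)$ such that*
$$\mathcal E(k,d)\gtrsim\min\{\gamma,n/d\}\qquad\text{for all }k\ge0.$$

**Proof.** Put $m=\lfloor n/2\rfloor$, $\sigma=c_1\min\{\gamma,n/d\}$ and $\lambda=\exp(\sigma)$, with $c_1>0$ a small constant. Let
$$W=\frac{z^m-\lambda}{z^m-1/\lambda}.$$
Then $|W|=\lambda\le2$ on the unit circle, and $\|W-1\|_2^2=\lambda^2-1\le4\sigma$. Case (a) of Lemma 4 gives a controller $K\in\mathcal K(n,\gamma)$. On the unit circle,
$$K=K_0+(1-\lambda^{-2})\,b\,X(z)\sum_{i\ge0}\lambda^{-i}z^{im},\tag{12}$$
and $\|K\|_\infty\lesssim1$ because $|1-1/W|\le2$. By (3), $(M-NK)H=I$. So the smallest singular value of $H$ is $\gtrsim1$ on the unit circle.

The optimal estimate of $u(k)$ has the form $\sum_{-k\le j<d}R_jy(k+j)$. With $R(z)=\sum_jR_jz^j$,
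$$\mathcal E(k,d)=\|(K-R)H\|_2^2\gtrsim\|K-R\|_2^2 .$$
Neither $R$ nor $K_0$ contains a power $z^j$ with $j\ge d$. Since $m\ge2\tau+1$, the terms $X(z)z^{im}$ in (12) involve disjoint sets of powers. For $i\ge i_0=\lceil d/m\rceil+1$, all these powers are at least $d$. Therefore
$$\|K-R\|_2^2\ge\|X\|_2^2\,(1-\lambda^{-2})^2\sum_{i\ge i_0}\lambda^{-2i}=\|X\|_2^2\,(1-\lambda^{-2})\,\lambda^{-2i_0}\gtrsim\sigma,$$
where the last step uses $\sigma i_0\le\sigma(d/m+2)\lesssim1$. ∎

Theorems 1(b) and 3 solve the second part of Problem 1. Instability protects the current state forever, but after a delay much longer than $n/\gamma$ the error is far below $\gamma$, wherever the poles are placed.

## 5 The three-tank system

We check that the results cover the example of Umsonst and Sandberg (2021), sampled with a zero-order hold of period $T_s$. Its continuous-time system matrix is
$$\mathbf A=\begin{bmatrix}-2&2&0\\2&-4&2\\0&2&-3\end{bmatrix}.$$
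The inputs act on tanks 1 and 3, and tanks 2 and 3 are measured. The matrix $\mathbf A$ is negative definite, so the plant conditions in Assumption 1 hold. Their stable controller can serve as $K_0$. It remains to exclude zeros on the unit circle.

Let $\vartheta(s)=s/(\exp(sT_s)-1)$. Up to a constant factor, the sampled transfer matrix is the submatrix of $\big((z-1)\vartheta(\mathbf A)-\mathbf A\big)^{-1}$ with rows $2,3$ and columns $1,3$. By Jacobi's identity for minors, it is singular at a point of the unit circle only if
$$(z-1)\,\vartheta(\mathbf A)_{21}-2=0 .$$

Let $s$ be distributed according to the spectral measure of $\mathbf A$ at the first unit vector. Then $s<0$, $\mathbb Es=-2$, $\operatorname{Var}s=4$ and $\vartheta(\mathbf A)_{21}=\frac12\operatorname{Cov}(s,\vartheta(s))$. Since $-1<\vartheta'<-\frac12$ on the negative axis, $\vartheta(\mathbf A)_{21}\in(-2,-1)$. The only solution $z$ thus lies in $(-1,0)$, and Assumption 2 holds for every sampling period.

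## 6 Conclusion and future work

For left-invertible plants with no zeros on the unit circle and a stable nominal controller, we have quantified both sides of the criterion $\rho(A_c)\le1$. Under Assumption 3, the best stable noise-free controller leaves the attacker with an error of order (1). Against a delay $d$ with $1\le d\le k$, the best noise-free linear time-invariant controller, stable or not, leaves an error of order $\min\{\gamma,n/d\}$.

We have not optimized the constants, and those in our constructions are small. Finding the best constants for a given plant remains open. So do the case of plant zeros on the unit circle, and the joint dependence on $k$ and $d$ when the controller must be stable.
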